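# Bandit Convex Optimization under Comparator-Dependent Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-length regret bounds improve on $\sqrt T$ when the losses change slowly. Under bandit feedback on a convex set, existing bounds require slow change at every point of the set. Bubeck, Li, Luo and Wei (2019) asked whether the regret of linear bandits can be bounded by the path length of the comparator alone, and whether bandits admit bounds with squared increments. We answer both questions at once for oblivious adversaries, and we allow general Lipschitz convex losses. With one loss value per round and no knowledge of the variation, our method has expected regret
$$\tilde O\Big(d^{3/2}\sqrt{\textstyle\sum_t (f_t(u)-f_{t-1}(u))^2}+d^3\Big)$$
against every comparator $u$. More generally, the increment can be replaced by the error of any fixed linear rule that interpolates $f_t(u)$ from its past *and future* values. As a consequence, a single method adapts to higher-order differences and pays essentially nothing for oscillations with a period of at least four rounds. The method combines a Gaussian Newton scheme with three short probes placed inside stages with random endpoints.

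## 1 Introduction

**Motivation.** In bandit convex optimization, a learner repeatedly selects a point of a convex body $K\subset\mathbb R^d$ and observes only the value of the current loss $f_t$ at that point. Regret of order $\sqrt T$ is unavoidable in the worst case, but consecutive losses are often similar. This similarity is measured by the path lengths
$$P_p(u):=\sum_{t=2}^T|f_t(u)-f_{t-1}(u)|^p,\qquad \bar P_p:=\sum_{t=2}^T\sup_{x\in K}|f_t(x)-f_{t-1}(x)|^p,\qquad p\in\{1,2\}.$$
For losses in $[0,1]$, the smallest of the four is $P_2(u)$. It vanishes when the comparator $u$ has constant loss, even if the loss elsewhere is erratic and $\bar P_2=\Theta(T)$.

With full information, bounds with squared increments are classical [1, 2]. For finitely many experts, they can depend on $P_2(u)$ alone [3]. Bandit feedback is harder because an increment is visible only where the learner plays twice. Wei and Luo [4] obtained a bound in terms of $P_1(u)$ for finitely many arms, and Bubeck et al. [5] obtained one in terms of $\bar P_1$ for linear losses. The latter work poses two questions [5, Appendix A]:

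1. Can bandit regret depend on squared increments?
2. For linear losses $\ell_t$, is regret $\mathrm{poly}(d)\sqrt{\sum_t|\langle u,\ell_t-\ell_{t-1}\rangle|}$ possible?

The first question was recently addressed for finitely many arms [6] and for linear losses on boxes [7]. Both results measure the variation of the entire loss function. To our knowledge, the second question has remained open under bandit feedback.

**Contributions.** We develop a method whose guarantee depends on the losses only through the scalar sequence $f_1(u),\dots,f_T(u)$.

- We introduce the *interpolation error* $V_h(u)$ of a two-sided filter $h$. It includes $P_2(u)$ as a special case. (Section 2)
- We analyze a Gaussian Newton method whose regret depends on the observed size of its feedback. It competes with averaged tangent planes of the loss, which is stronger than competing with the loss itself. (Section 3)
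- We construct feedback whose variance is paid for by two negative regret terms, one from a convex penalty and one from replaying an action. (Section 4)
- We prove regret $\tilde O(d^{3/2}\sqrt{V_h(u)}+d^3)$ for every $u$, with polynomial dependence on the width and norm of $h$ and no tuning to $V_h(u)$. This answers both questions for oblivious adversaries. It also gives polylogarithmic regret for many comparators with $P_2(u)=\Theta(T)$. (Section 5)

Table 1 compares the guarantees. Appendix A discusses earlier work and the origin of the tools we use.

**Table 1.** Leading regret terms, without logarithms and additive terms. For experts and arms, $d$ is their number. The last row holds for any filter of polylogarithmic width and norm.

| Method | Losses | Feedback | Regret | Variation measured |
|---|---|---|---|---|
| Steinhardt, Liang [3] | experts | full | $\sqrt{P_2(u)}$ | at $u$ |
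| Wei, Luo [4] | arms | bandit | $d\sqrt{P_1(u)}$ | at $u$ |
| Zhang [6] | arms | bandit | $\mathrm{poly}(d)\sqrt{\bar P_2}$ | everywhere |
| Bubeck et al. [5] | linear | bandit | $d^2\sqrt{\bar P_1}$ | everywhere |
| Yu et al. [7] | linear, on a box | bandit | $d^{7/2}\sqrt{\sum_t\lVert\ell_t-\ell_{t-1}\rVert^2}$ | everywhere |
| Bakhtiari et al. [8] | convex | bandit | $d^{3/2}\sqrt T$ | not used |
| **Corollary 5.2** | convex | bandit | $d^{3/2}\sqrt{P_2(u)}$ | at $u$ |
| **Theorem 5.1** | convex | bandit | $d^{3/2}\sqrt{V_h(u)}$ | at $u$ |

## 2 Problem Formulation

Let $K\subset\mathbb R^d$ be a convex body and let $T\ge2$. An adversary fixes $f_1,\dots,f_T$ in advance. In round $t$, the learner plays $a_t\in K$ and observes $f_t(a_t)$. Its regret against $u\in K$ is
$$\mathrm{Reg}(u):=\mathbb E\sum_{t=1}^T\big[f_t(a_t)-f_t(u)\big].$$

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_A^2:=x^\top Ax$. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$.

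### 2.1 Interpolation Error

A *filter* of width $k\ge1$ is a vector $h=(h_{-k},\dots,h_k)$ with $h_0=1$. Its norm is $\Lambda:=\sum_j|h_j|$. We define
$$\boxed{V_h(u):=\sum_{t=k+1}^{T-k}\Big(\sum_{j=-k}^kh_jf_{t+j}(u)\Big)^2.}$$
Each summand is the squared error of estimating $f_t(u)$ by $-\sum_{j\ne0}h_jf_{t+j}(u)$. For $h=(-1,1,0)$, we have $V_h(u)\le P_2(u)$.

Throughout, we set
$$L:=\lceil C_0\log(2dTk\Lambda)\rceil,\qquad M:=\Lambda L,$$
where $C_0$ is a sufficiently large absolute constant. In particular, $L$ exceeds any absolute constant that we need. A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is at most $(dTk\Lambda L)^{c}e^{-c'L}$ for absolute constants $c,c'>0$ independent of $C_0$. Sums of polynomially many such terms remain negligible. For large $C_0$, every negligible quantity below is smaller than $L^{-3}$.

### 2.2 Problem Class

**Assumption 2.1.** Each $f_t:K\to[0,1]$ is convex, and $f_t(x)-f_t((1-s)x+sz)\le s$ for all $x,z\in K$ and $s\in[0,1]$.

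The inequality holds for every affine loss with values in $[0,1]$. It also holds when the Lipschitz constant times the diameter of $K$ is at most one. Rescaling therefore covers all bounded Lipschitz convex losses and changes only the additive term of our bounds.

The assumption is affine invariant. By John's theorem [9], we may thus assume that $K$ lies in the unit ball and contains at most $d(d+3)/2$ unit vectors $c_i$ with weights $\omega_i>0$ such that
$$\sum_i\omega_ic_i=0,\qquad\sum_i\omega_ic_ic_i^\top=I,\qquad\sum_i\omega_i=d.\tag{1}$$
Following [10], we extend the losses to $\mathbb R^d$:
$$\pi(x):=\min\{s\ge1:x\in sK\},\qquad e_t(x):=\pi(x)f_t\big(x/\pi(x)\big)+\pi(x)-1.$$
To *query* $x$ means to play $x/\pi(x)$. This reveals $e_t(x)$ and costs at most $e_t(x)$. The function $e_t$ is convex and equals $f_t$ on $K$ (Lemma B.1). We write
$$r_t(x):=\sum_{j=-k}^kh_je_{t+j}(x),$$
so that $V_h(u)=\sum_tr_t(u)^2$.

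## 3 Gaussian Newton Method with Resets

We begin with the base method, GNR, which is run for at most $T$ steps. Its state consists of a point $x_n\in K$, a matrix $A_n$, a quadratic function $Q_n$ with Hessian $2A_n$, and a step size $\eta$. Let $S:=dL^2$. To *open an epoch* at $(x,A)$ means to take $x$ and $A$ as the current point and matrix and to set
$$Q(\cdot):=S^2/400+\|\cdot-x\|_A^2.$$
The method starts with $\eta=1/(dML^6)$ and opens an epoch at $(0,d^2I)$.

At step $n$, it draws $X_n=x_n+A_n^{-1/2}\xi_n$, whose conditional law we call $p_n$. It receives a scalar $Z_n$ and computes
$$\boxed{\begin{aligned}
W_n&=\eta Z_n(\xi_n\xi_n^\top-I),\qquad A_n^+=A_n^{1/2}(I+W_n)A_n^{1/2},\\
x_n^+&=\arg\min_{x\in K}\big\{2SL\eta Z_n\langle A_n^{1/2}\xi_n,x\rangle+\|x-x_n\|_{A_n^+}^2\big\},\\
Q_n^+(x)&=Q_n(x)+(x-x_n)^\top(A_n^+-A_n)(x-x_n).
\end{aligned}}\tag{GNR}$$
The next state is given by the first applicable rule.

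1. **Freeze.** Call $A$ *admissible* if $A\succ0$ and $c_i^\top A^{-1}c_i\le4/d^2$ for all $i$. If $A_n^+$ is not admissible, skip the update and keep $p_n$ forever.
2. **Restart.** If the sum of $\eta^2Z_i^2$ since the last restart has reached $1/(dL^{10})$, halve $\eta$ and open an epoch at $(0,d^2I)$. The steps that share one value of $\eta$ form a *run*.
3. **Reset.** If $Q_n^+(x_n^+)\ge S^2$, open an epoch at $(x_n^+,\,A_n^+/100+d^2I)$.
4. Otherwise, continue with $(x_n^+,A_n^+,Q_n^+)$.

Thus every $A_n$ is admissible, and $Q_n(x_n)\le S^2$. Let $\mathbb E_n$ denote expectation given the history before step $n$.

**Assumption 3.1.** There is a convex function $G_n$, determined by this history, such that $0\le G_n\le\pi$ and $\mathbb E_n[Z_n\mid\xi_n]-G_n(X_n)$ does not depend on $\xi_n$. Moreover, $|Z_n|\le2\Lambda\max\{\pi(X_n),\pi(X_n')\}$ for some $X_n'$ with conditional law $p_n$.

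We compare the method with the following benchmark:
$$U_n(y):=\sup_{\|v\|_{A_n}\le120/L}\mathbb E_n\big[G_n(X_n+v)+\langle\nabla G_n(X_n+v),\,y-X_n-v\rangle\big].$$
It extrapolates $G_n$ to $y$ using only tangent planes near the current distribution. By convexity, $U_n(y)\le G_n(y)$.

**Theorem 3.2.** *Let GNR be run under Assumption 3.1, and let $B:=16d^{3/2}L^6$. Then, for every $y\in K$,*
$$\mathbb E\sum_n\big[\mathbb E_nG_n(X_n)-U_n(y)\big]\le B\,\mathbb E\sqrt{\textstyle\sum_nZ_n^2}+9d^2\Lambda L^8.$$

See Appendix C.1 for the proof. The benchmark $U_n$ is what removes the need for tuning. We will add a penalty $\alpha r_t(x)^2$ to the loss. An ordinary regret bound would charge the comparator $\alpha r_t(u)^2$, so the right $\alpha$ would depend on $u$. A tangent plane at $x$ charges at most $2\alpha|r_t(x)||r_t(u)|$. This allows us to choose $\alpha$ from the residuals that the learner itself observes.

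## 4 Construction of the Feedback

### 4.1 Random Stages

Measuring $r_t$ occupies the window $[t-k,t+k]$. With fixed blocks, rounds near a block boundary could never be measured. We therefore randomize the boundaries.

Let $(\zeta_n)_{n\in\mathbb Z}$ be independent integers with $\mathbb P(\zeta_n=i)\propto2^{-|i|/k}$ for $|i|\le kL$. Set $\tau_n:=4kLn+\zeta_n$. *Stage* $n$ is the set of rounds $I_n:=(\tau_n,\tau_{n+1}]$. It lies in the deterministic set
$$D_n:=(4kLn-kL,\;4kLn+5kL].$$
The stage is *complete* if $D_n\subset[1,T]$. Let $N:=12|D_n|=72kL$ and define
$$\rho_n(t):=\mathbb P(t\in I_n),\qquad\rho_n^\circ(t):=\mathbb P([t-k,t+k]\subset I_n),$$
$$w_n(t):=\frac{\min\{\rho_n(t),4\rho_n^\circ(t)\}}N,\qquad w_n^\circ(t):=\min_{|s-t|\le k}w_n(s).$$

**Lemma 4.1.** *For all $n$ and $t$, we have $0\le\rho_n(t)-Nw_n(t)\le\mathrm{negl}$ and $w_n(t)\le4w_n^\circ(t)+\mathrm{negl}$.*

See Appendix C.2 for the proof.

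We run two separate copies of GNR, one on even stages and one on odd stages. Each complete stage is one step of its copy, and we index steps by their stages. In incomplete stages we play $0$. Since the adversary is oblivious, the history of the copy used in stage $n$ involves only boundaries up to $\tau_{n-1}$. It is therefore independent of $(\tau_n,\tau_{n+1})$. From now on, $\mathbb E_n$ conditions on the history of this copy only.

### 4.2 Loss, Penalty and Replay Probes

Let $\psi(r):=r^2$ for $|r|\le M$, and $\psi(r):=2M|r|-M^2$ otherwise. Let $\alpha_n$ be determined by the history of the copy and satisfy
$$0<\alpha_n\le\bar\alpha:=\frac1{2N\Lambda M}.$$
In stage $n$, we take the point $X_n$ of GNR and an independent $X_n'\sim p_n$. We query $X_n'$ in every round unless a probe prescribes otherwise. The stage contains at most one of the following probes, centered at a round $t$.

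- **Loss probe**, with probability $w_n(t)$. Query $X_n$ in round $t$ and set
$$Z_n=e_t(X_n)+\sum_{j\ne0}h_je_{t+j}(X_n').$$
- **Penalty probe**, with probability $w_n^\circ(t)$. Query $X_n$ throughout $[t-k,t+k]$ and set
$$Z_n=\alpha_n\psi(r_t(X_n)),\qquad s_n=\min\{r_t(X_n)^2,M^2\}.$$
- **Replay probe**, with probability $w_n^\circ(t)$. Draw a lag $j$ with probability $|h_j|/\Lambda$, and do nothing if $j=0$. Otherwise, let $t_1<t_2$ be the two rounds $t$ and $t+j$. Query $X_n$ in round $t_1$. In round $t_2$, query $X_n$ again with probability
$$\tfrac12+N\alpha_n\Lambda\operatorname{sign}(h_j)\min\{e_{t_1}(X_n),L\}\in[0,1].$$

Whenever $Z_n$ or $s_n$ has not been specified, it is zero.

**Implementation.** At the start of the stage, draw $t$ uniformly from $D_n$ and draw one of the three types uniformly. If $[t-k,t+k]\not\subset I_n$, make no probe. Otherwise, accept a loss probe with probability $Nw_n(t)/(4\rho_n^\circ(t))$, and either other type with probability $Nw_n^\circ(t)/(4\rho_n^\circ(t))$. This gives the stated probabilities, independently of $(X_n,X_n')$.

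**Properties.** Define
$$\mu_{n,t}:=\mathbb E_ne_t(X_n),\qquad v_{n,t}:=\operatorname{Var}_ne_t(X_n),\qquad q_{n,t}:=\mathbb E_n\min\{r_t(X_n)^2,M^2\},$$
$$\bar v_n:=\sum_tw_n^\circ(t)v_{n,t},\qquad\bar q_n:=\sum_tw_n^\circ(t)q_{n,t}=\mathbb E_ns_n,\qquad\bar V_n(u):=\sum_tw_n^\circ(t)r_t(u)^2.$$

**Lemma 4.2.** *Under Assumption 2.1, the feedback satisfies Assumption 3.1 with*
$$G_n=\sum_tw_n(t)e_t+\alpha_n\sum_tw_n^\circ(t)\psi(r_t).$$
*Moreover, $\mathbb E_nZ_n^2\le16(\bar v_n+\bar q_n)+\mathrm{negl}$, and for every $u\in K$,*
$$U_n(u)\le\sum_tw_n(t)f_t(u)+3\alpha_n\sqrt{\bar q_n\bar V_n(u)}+\mathrm{negl}.$$

The penalty alone need not be convex, since $r_t$ is a difference of convex functions. The sum $G_n$ is convex because it is a convex, coordinatewise nondecreasing function of the vector $(e_t)_t$.

**Lemma 4.3.** *Under Assumption 2.1, for every complete stage $n$ and every $u\in K$,*
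$$\frac1N\mathbb E_n\sum_{t\in I_n}\big[f_t(a_t)-f_t(u)\big]\le\mathbb E_nG_n(X_n)-U_n(u)-\frac{\alpha_n}2(\bar v_n+\bar q_n)+3\alpha_n\sqrt{\bar q_n\bar V_n(u)}+\mathrm{negl}.$$

Both lemmas are proved in Appendix C.2. The negative term in Lemma 4.3 has the same form as the second-moment bound in Lemma 4.2, so it can absorb the regret of GNR.

## 5 Regret of GNR-Probe

It remains to choose $\alpha_n$. Each copy uses
$$\boxed{\alpha_n=\frac{6B}{\sqrt{\sigma_n}},\qquad\sigma_n=\Big(\frac{6B}{\bar\alpha}\Big)^2+\sum_{i<n}s_i,}$$
where the sum runs over its own earlier stages. We call the resulting method GNR-Probe. Its only inputs are $K$, $T$ and $h$.

**Theorem 5.1 (GNR-Probe).** *Let Assumption 2.1 hold, and let $h$ be a filter of width $k$ and norm $\Lambda$. There is an absolute constant $C$ such that, for every $u\in K$,*
$$\mathrm{Reg}(u)\le CL^7d^{3/2}\sqrt{k\,V_h(u)}+CL^{15}k^2\Lambda^2d^3.$$

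The theorem and the next two corollaries are proved in Appendix C.3.

**Corollary 5.2 (Path length).** *With $h=(-1,1,0)$, every $u\in K$ satisfies $\mathrm{Reg}(u)=\tilde O(d^{3/2}\sqrt{P_2(u)}+d^3)$. In particular, for linear losses with $|\langle x,\ell_t\rangle|\le1$ on $K$,*
$$\mathrm{Reg}(u)=\tilde O\Big(d^{3/2}\sqrt{\textstyle\sum_{t=2}^T\langle u,\ell_t-\ell_{t-1}\rangle^2}+d^3\Big).$$

Each squared increment here is at most twice its absolute value, so this answers both questions from Section 1.

A two-sided filter gives more. Let $f(u):=(f_1(u),\dots,f_T(u))$, and let $\Delta$ map a finite sequence to its consecutive differences. Call $b\in\mathbb R^T$ *slow* if
$$b_t=\sum_i\gamma_i\cos(\nu_it+\phi_i),\qquad|\nu_i|\le\pi/2,\qquad\sum_i|\gamma_i|\le T,$$
that is, if every period is at least four rounds.

**Corollary 5.3 (Higher orders and slow oscillations).** *Let $k=\lceil2\log_2T\rceil$ and $h_j=(-1)^j\binom{2k}{k+j}/\binom{2k}k$. Then, for every $u\in K$, every slow $b$ and every order $0\le m\le2k$,*
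$$\mathrm{Reg}(u)=\tilde O\big(d^{3/2}\,2^{-m}\|\Delta^m(f(u)-b)\|+d^3\big).$$

The method knows neither $m$ nor $b$. For example, if $f_t(u)=(1+\sin t)/2$, then the cumulative loss, the total squared deviation from the mean, and both path lengths of $u$ are $\Theta(T)$. The regret against $u$ is nevertheless $\tilde O(d^3)$.

**Comparison: prediction from the past.** The filter in Corollary 5.3 suppresses half of all frequencies and amplifies none by more than $O(\log T)$. No filter that uses only past values can do this. Its frequency response is a polynomial with constant term $1$, whose log-modulus has nonnegative mean on the unit circle by Jensen's formula. A response of at most $\varepsilon<1$ on half of the circle then forces a response of at least $1/\varepsilon$ elsewhere.

**Remark 5.4.** The square root in Theorem 5.1 is necessary for every filter. Let $K=[-1,1]$. Take $f_t(x)=(1+\varepsilon_tx)/2$ with independent random signs for $t\le m$, and $f_t=0$ afterwards. Then $V_h(u)\le\Lambda^2m$ for all $u$. On average over the signs, any learner has regret $\mathbb E|\sum_t\varepsilon_t|/2\ge\sqrt{m/8}$ against the better endpoint.

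## 6 Conclusion

We showed that, with one loss value per round, the regret against a point is controlled by the temporal regularity of the loss at that point alone. The guarantee holds for all comparators at once, and regularity may be measured by interpolation rather than prediction.

**Limitations and future extensions.** 1) Our bounds hold in expectation, with exact feedback and an oblivious adversary. The linear bandit bounds of [5] also cover adaptive adversaries, and we do not settle that version of their questions. 2) The factor $d^{3/2}$ matches the worst-case bound of [8] for convex losses. For linear losses the worst-case factor is $d$, and we do not know whether it is attainable here. 3) The logarithmic factors and the additive term are large and have not been optimized. 4) Each update needs $O(d^3)$ arithmetic operations and one projection, but we treat the position (1) as precomputed.

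# Appendix

## A Related Work

### A.1 Path-Length Bounds

**Full information.** Adding a squared correction to each expert's loss is the standard way to move a second-order term from the learner to the comparator [12, 3]. Chen et al. [13] tune this correction for all experts at once. Our penalty probe is a bandit version of the correction. The convexity of the penalized loss and the tuning through tangent planes are what make it usable here.

**Bandit feedback.** Wei and Luo [4] brought such corrections to finitely many arms. Bubeck et al. [5] introduced two devices on which we build: a scalar baseline taken from an observed loss, and a small bias towards the last action that creates negative regret. Our loss and replay probes extend these to arbitrary lags, signs and two-sided filters. The closest results with squared increments are [6, 7]. Chiang et al. [14] and Yu et al. [7] also treat smooth convex losses, but with two values per round and a variation measured over the whole domain.

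### A.2 Comparison with Existing Bandit Convex Optimization Methods

Gaussian gradient and Hessian estimates, the Newton update, and quadratic lower models of the kind in Lemma B.3 come from Lattimore and György [11] and Fokkema et al. [10]. They build on the surrogate of Bubeck, Lee and Eldan [15]. Restarts that are paid for by negative regret appear in [16, 15, 10]. The worst-case rate $\tilde O(d^{3/2}\sqrt T)$ is due to Bakhtiari et al. [8], and we claim no novelty for it. We need a guarantee in terms of $\sum_nZ_n^2$ and the benchmark $U_n$, so we prove Theorem 3.2 in full.

## B Technical Preliminaries

**Lemma B.1.** *For $x\in K$ and $z\in\mathbb R^d$, we have $\pi(x+z)\le1+d\max_i|\langle c_i,z\rangle|$. Under Assumption 2.1, $e_t$ is convex, equals $f_t$ on $K$, and satisfies $0\le f_t(x/\pi(x))\le e_t(x)\le2\pi(x)$ on $\mathbb R^d$.*

*Proof.* Let $m=\max_i|\langle c_i,z\rangle|$. By (1), $z=\sum_i\omega_i(\langle c_i,z\rangle+m)c_i$. The coefficients are nonnegative and sum to $dm$, so $x+z\in(1+dm)K$.

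The function $g(x,s)=sf_t(x/s)+s-1$ is jointly convex on $\{s\ge1,\ x\in sK\}$. For $s'>s$, Assumption 2.1 with $z=0$ gives
$$s'f_t(x/s')\ge s'f_t(x/s)-(s'-s)\ge sf_t(x/s)-(s'-s).$$
Hence $g$ is nondecreasing in $s$, and $e_t(x)=\min_sg(x,s)$ is convex. The other claims are immediate. ∎

For a Gaussian $X$ with mean in $K$ and admissible inverse covariance, the lemma gives $\mathbb P(\pi(X)>1+2s)\le4d^2e^{-s^2/2}$. Consequently,
$$\mathbb E\big[\pi(X)^p\,\mathbf 1\{2\pi(X)>L\}\big]=\mathrm{negl}\qquad(0\le p\le4).\tag{B.1}$$

**Lemma B.2.** *Let $\varphi$ be the convolution of a nonnegative measure with the standard Gaussian density, and suppose that $\varphi\le m$ everywhere, where $m>0$. If $\|v-v'\|\le120/L$, then $\varphi(v)\le2\varphi(v')+me^{-L}$.*

*Proof.* The function $\varphi+me^{-L}$ is also such a convolution. Let $\chi=-\log(\varphi+me^{-L})$. Then $\|v\|^2/2-\chi(v)$ is a log-Laplace transform and is therefore convex. Thus $\nabla^2\chi\preceq I$, which gives
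$$\chi(v-\nabla\chi(v))\le\chi(v)-\|\nabla\chi(v)\|^2/2.$$
The oscillation of $\chi$ is at most $\log(1+e^L)\le2L$. Hence $\|\nabla\chi\|\le2\sqrt L$, and $|\chi(v)-\chi(v')|\le240/\sqrt L\le\log2$. ∎

**Lemma B.3.** *Let $g$ be convex and $2$-Lipschitz on $\mathbb R^d$. Set $F(v)=\mathbb Eg(\xi+v)$, $\theta=\nabla F(0)$ and $H=\nabla^2F(0)$. If $0\le\lambda\le1/2$, $v=\lambda y$ and $\|v\|\le120/L$, then*
$$\mathbb E\big[g(\xi+v)+\langle\nabla g(\xi+v),y-\xi-v\rangle\big]\ge F(0)+\langle\theta,y\rangle+\frac\lambda4y^\top Hy-2\operatorname{tr}H-2e^{-L}(d+\lambda\|y\|^2).$$

*Proof.* By Gaussian integration by parts, the left side equals $F(v)+\langle\nabla F(v),y-v\rangle-\operatorname{tr}\nabla^2F(v)$. Since $F(v)\ge F(0)+\langle\theta,v\rangle$, this is at least
$$F(0)+\langle\theta,y\rangle+(1-\lambda)\int_0^\lambda y^\top\nabla^2F(sy)\,y\,ds-\operatorname{tr}\nabla^2F(v).$$
For a unit vector $a$, the distributional derivative $a^\top\nabla^2g\,a$ is a nonnegative measure. Its Gaussian convolution satisfies
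$$a^\top\nabla^2F(\cdot)a=\mathbb E[\langle\nabla g(\xi+\cdot),a\rangle\langle\xi,a\rangle]\le2.$$
Lemma B.2 therefore gives $y^\top\nabla^2F(sy)y\ge\frac12y^\top Hy-e^{-L}\|y\|^2$ for $s\le\lambda$, and $\operatorname{tr}\nabla^2F(v)\le2\operatorname{tr}H+2de^{-L}$. Substituting these bounds proves the claim. ∎

**Lemma B.4.** *Consider GNR under Assumption 3.1, up to and including any freezing step. Let $v_n$ be predictable with $\|v_n\|\le1$. Except with negligible probability, every step satisfies*
$$|Z_n|\le M,\qquad\|\xi_n\|^2\le dL,\qquad\langle v_n,\xi_n\rangle^2\le L,\tag{B.2}$$
*and every interval of steps within a run satisfies*
$$\sum\eta^2Z_n^2\le\frac2{dL^{10}},\qquad\eta\Big|\sum\big(Z_nY_n-\mathbb E_n[Z_nY_n]\big)\Big|\le L^{-2},$$
*both for $Y_n=\langle v_n,\xi_n\rangle$ and for $Y_n=\langle v_n,\xi_n\rangle^2-\|v_n\|^2$.*

*Proof.* The bounds (B.2) follow from (B.1) and Gaussian tails. They give $|\eta Z_n|\le1/(dL^6)$, so the restart rule yields the first sum.

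Let $J_n=\eta Z_nY_n$ if (B.2) holds at step $n$, and let $J_n=0$ otherwise. Then $|L^4J_n|\le1/2$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$, the process
$$\exp\sum\big[\pm L^4(J_n-\mathbb E_nJ_n)-L^8J_n^2\big],$$
started at any fixed step, is a supermartingale. Apply Ville's inequality at level $e^L$ and take a union bound over starting steps and signs. On every interval within a run,
$$\Big|\sum(J_n-\mathbb E_nJ_n)\Big|\le L^4\sum J_n^2+L^{-3}\le2L^{-4}+L^{-3}.$$
Finally, $\mathbb E_n|J_n-\eta Z_nY_n|$ is negligible by Hölder's inequality and (B.1). ∎

## C Proofs for GNR-Probe

### C.1 Proofs for GNR

By Lemma B.1 and admissibility, the convex function $g_n(z):=G_n(x_n+A_n^{-1/2}z)$ lies between $0$ and $1+2\|z\|$. It is therefore $2$-Lipschitz. Let $\theta_n$ and $H_n$ be the quantities of Lemma B.3 for $g_n$. Assumption 3.1 and Gaussian integration by parts give
$$\mathbb E_n[Z_n\xi_n]=\theta_n,\qquad\mathbb E_nW_n=\eta H_n\succeq0.$$

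We apply Lemma B.4 to $O(d^2)$ predictable sequences $(v_n)$, each named where it is used. Sequences that involve a comparator are included for the given $y$ and for every $c_i$. A vector that is undefined or longer than one is replaced by zero. Call the intersection of the resulting events the *good event*. The arguments below show that no replacement occurs on it.

On the good event, $\|W_nv_n\|\le2\sqrt d\,L|\eta Z_n|$. Hence, on every interval within a run,
$$\|W_n\|\le L^{-5},\qquad\sum v_n^\top W_nv_n\ge-L^{-2},\qquad\sum\|W_nv_n\|^2\le8L^{-8}.\tag{C.1}$$
The point $x_n^+$ is the $A_n^+$-projection of $x_n-\delta_n$ onto $K$, where $\delta_n:=SL\eta Z_n(A_n^+)^{-1}A_n^{1/2}\xi_n$. Within a run,
$$\sum\|\delta_n\|_{A_n^+}^2\le2S^2L^2\sum\eta^2Z_n^2\|\xi_n\|^2\le4S^2L^{-7}\le S^2/400.\tag{C.2}$$

**Lemma C.1.** *On the good event, GNR never freezes. At every step, $Q_n$ and $Q_n^+$ are at least $S^2/800$ on $\mathbb R^d$, and $Q_n^+(x_n^+)\le(1.1S)^2$.*

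*Proof.* We use induction over the steps of an epoch. Let $v_n$ be the unit vector in the direction $A_n^{-1/2}c_i$. Since $(I+W_n)^{-1}\preceq I-W_n+2W_n^2$,
$$c_i^\top(A_n^+)^{-1}c_i\le c_i^\top A_n^{-1}c_i\cdot\exp\big(-v_n^\top W_nv_n+2\|W_nv_n\|^2\big).$$
Every epoch opens with $A\succeq d^2I$. By (C.1), the left side stays below $2/d^2$, so $A_n^+$ is admissible.

Write $Q_n(x)=\min Q_n+\|x-m_n\|_{A_n}^2$, and now take $v_n=A_n^{1/2}(m_n-x_n)/S$. Its norm is at most one because $Q_n(x_n)\le S^2$ and $\min Q_n\ge0$. With $a=A_n^{1/2}(x-m_n)$,
$$Q_n^+(x)=\min Q_n+\|a\|^2+(a+Sv_n)^\top W_n(a+Sv_n)\ge\min Q_n+S^2\big(v_n^\top W_nv_n-2\|W_nv_n\|^2\big).$$
Summing over the epoch gives $\min Q_n^+\ge S^2(1/400-L^{-2}-16L^{-8})\ge S^2/800$.

In particular, $\sqrt{Q_n^+}$ is $1$-Lipschitz in the norm $\|\cdot\|_{A_n^+}$. We have $Q_n^+(x_n)=Q_n(x_n)\le S^2$, and (C.2) gives $\|x_n^+-x_n\|_{A_n^+}\le S/20$. This proves the last claim. ∎

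**Lemma C.2.** *Consider an epoch consisting of steps $s,\dots,m$. Define*
$$\Psi_n:=\tfrac2L\sqrt{Q_n(y)}-2\log\det A_n,\qquad b:=\|y-x_m^+\|_{A_m^+},\qquad\mathcal E:=\eta\sum_{n=s}^m\big[U_n(y)-\mathbb E_nG_n(X_n)\big].$$
*On the good event,*
$$\mathcal E\ge\frac{0.44b-1.1S}L-2\log\det A_m^+-d-\Psi_s.$$
*If the epoch ends with a reset, then also $\mathcal E\ge\Psi_{m+1}-\Psi_s$.*

*Proof.* Write
$$y_n=A_n^{1/2}(y-x_n),\qquad z_n=\sqrt{Q_n(y)},\qquad\bar z_n=\max_{s\le i\le n}z_i,\qquad z=\sqrt{Q_m^+(y)}.$$
By Lemma C.1, $\|y_n\|\le z_n+S\le30z_n$. With $v_n=y_n/(30z_n)$, we have
$$Q_n^+(y)=z_n^2+y_n^\top W_ny_n=z_n^2(1+900\,v_n^\top W_nv_n).$$
Take logarithms and use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. By (C.1), $z\ge z_n/2$ for every $n$ in the epoch. Thus $\bar z_m\le2z$.

Apply Lemma B.3 with $\lambda=4/(Lz_n)$, which is allowed because $\lambda\|y_n\|\le120/L$. We obtain
$$U_n(y)-\mathbb E_nG_n(X_n)\ge\langle\theta_n,y_n\rangle+\frac{y_n^\top H_ny_n}{Lz_n}-2\operatorname{tr}H_n-e^{-L}z_n.\tag{C.3}$$
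We multiply by $\eta$ and sum each term over the epoch. We use the following form of Abel summation. If all tail sums of a finite sequence are at most $\varepsilon$ in absolute value, then its sum against the nondecreasing weights $\bar z_n$ is at most $\varepsilon\bar z_m$ in absolute value.

*Linear term.* Since $y\in K$, the projection inequality gives
$$\|y-x_n^+\|_{A_n^+}^2\le\|y_n\|^2+Q_n^+(y)-Q_n(y)+2SL\eta Z_n\langle\xi_n,y_n\rangle+\|\delta_n\|_{A_n^+}^2.$$
Sum this inequality, using $Q_s(y)=S^2/400+\|y_s\|^2$ and (C.2). The result is $\eta\sum Z_n\langle\xi_n,y_n\rangle\ge(b^2-z^2)/(2SL)$. Lemma B.4 with $v_n=y_n/(30\bar z_n)$ and Abel summation then yield
$$\eta\sum\langle\theta_n,y_n\rangle\ge\frac{b^2-z^2}{2SL}-30L^{-2}\bar z_m.$$

*Quadratic term.* Concavity of the square root gives $y_n^\top W_ny_n/z_n\ge2(\sqrt{Q_n^+(y)}-z_n)$. Lemma B.4 with $v_n=y_n/(30\sqrt{z_n\bar z_n})$ and Abel summation yield
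$$\eta\sum\frac{y_n^\top H_ny_n}{Lz_n}\ge\frac2L(z-z_s)-900L^{-3}\bar z_m.$$

*Trace term.* We have $\operatorname{tr}W_n\le\log\det(I+W_n)+\|W_n\|_F^2$. Lemma B.4 and (C.1) for the coordinate vectors yield
$$\eta\sum\operatorname{tr}H_n\le\log\det A_m^+-\log\det A_s+d/2.$$

The errors proportional to $\bar z_m$, including the last term of (C.3), total at most $32L^{-2}\bar z_m\le z/(100L)$. Therefore
$$\mathcal E\ge\frac\Gamma L-2\log\det A_m^+-d-\Psi_s,\qquad\Gamma:=\frac{b^2-z^2}{2S}+1.99z.\tag{C.4}$$

To bound $\Gamma$, let $S'=\sqrt{Q_m^+(x_m^+)}$. The function $\sqrt{Q_m^+}$ is the distance to a fixed point in a space with one additional dimension. Hence $b$, $z$ and $S'$ are the sides of a triangle. With $p=b+z$, this gives $|b-z|\le S'\le1.1S$ and $p\ge S'$. Thus
$$\Gamma=p+(b-z)\Big(\frac p{2S}-1\Big)-\frac z{100}\ge0.99p-1.1\Big|\frac p2-S\Big|.$$
The right side is always at least $0.44p-1.1S$, which proves the first claim.

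At a reset, $p\ge S'\ge S$. The right side is then at least $0.44p\ge0.22(b+S)$. Since $K$ has diameter at most $2$, the new epoch satisfies
$$2\sqrt{Q_{m+1}(y)}\le S/10+b/5+4d,\qquad\log\det A_{m+1}\ge\log\det A_m^+-5d.$$
Substituting into (C.4) and using $S=dL^2$, we get
$$\mathcal E\ge\Psi_{m+1}-\Psi_s+\frac{0.12S-4d}L-11d\ge\Psi_{m+1}-\Psi_s.\qquad∎$$

**Proof of Theorem 3.2.** Work on the good event, and fix a run with last step $m$. Its initial potential is at most $2(S/20+d)/L\le dL/5$. Summing Lemma C.2 over its epochs gives
$$\eta\sum\big[\mathbb E_nG_n(X_n)-U_n(y)\big]\le2dL+2\log\det A_m^+-\frac{0.4}L\|y-x_m^+\|_{A_m^+}.\tag{C.5}$$

This inequality also controls the determinant. Let $a=\sqrt{\operatorname{tr}A_m^+/d}$, so that $\log\det A_m^+\le2d\log a$. By (1),
$$\sum_i\omega_i\|c_i-x_m^+\|_{A_m^+}^2\ge\operatorname{tr}A_m^+,$$
so some $c_i$ has $\|c_i-x_m^+\|_{A_m^+}\ge a$. For this comparator, the left side of (C.5) is at least $-T$, because $G_n\ge0$ and $U_n(c_i)\le G_n(c_i)\le1$. Hence
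$$0.4a/L\le T+2dL+4d\log a.$$
It follows that $a$ is bounded by a fixed polynomial in $d,T,L$, so $\log a\le L/2$. For the given $y$, the right side of (C.5) is therefore at most $4dL$.

Let $\Sigma=\sum_nZ_n^2$, summed over all steps. Every run that ends with a restart has $1/\eta\le L^5\sqrt{d\Sigma}$. Since $\eta$ is halved at each restart, the sum of $1/\eta$ over all runs is at most $2dML^6+4L^5\sqrt{d\Sigma}$. On the good event, the sum in the theorem is thus at most $B\sqrt\Sigma+8d^2\Lambda L^8$.

Finally, $0\le G_n\le\pi\le1+d\|\cdot\|$, so $G_n$ is $d$-Lipschitz. Admissibility and (1) give $\operatorname{tr}A_n^{-1}\le4/d$. Taking $v=0$ in the definition of $U_n$ shows that every summand is always at most $d\,\mathbb E_n\|X_n-y\|\le4d$. The complement of the good event therefore contributes a negligible amount. ∎

### C.2 Properties of the Stages and Probes

**Proof of Lemma 4.1.** We have $\mathbb P(\zeta_n=i-k)\ge\frac12\mathbb P(\zeta_n=i)$ unless $i$ is one of the $k$ smallest values of $\zeta_n$. Each of these values has mass at most $2^{1-L}$. Hence
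$$\mathbb P(\tau_n<t-k)\ge\tfrac12\mathbb P(\tau_n<t)-k2^{-L}.$$
By symmetry, $\mathbb P(\tau_{n+1}\ge t+k)\ge\frac12\mathbb P(\tau_{n+1}\ge t)-k2^{-L}$. Independence gives $\rho_n^\circ(t)\ge\rho_n(t)/4-\mathrm{negl}$, which proves the first claim.

If $|s-t|\le k$, then $\rho_n(s)\ge\rho_n^\circ(t)$. Therefore
$$w_n(s)\ge\rho_n^\circ(t)/N-\mathrm{negl}\ge w_n(t)/4-\mathrm{negl}.\qquad∎$$

In the next two proofs we drop the stage index. We use that $|r_t|\le2\Lambda\pi$, so (B.1) gives $\mathbb Er_t(X)^2\le q_t+\mathrm{negl}$. We also use $2\alpha M\Lambda\le1$ and $0\le\psi(r)\le2M|r|$.

**Proof of Lemma 4.2.** The choice of probe and the point $X'$ are independent of $X$. Hence $\mathbb E[Z\mid X]$ equals $G(X)$ plus a constant. The required bound on $|Z|$ follows from $0\le e_t\le2\pi$ and $\alpha\psi(r)\le|r|/\Lambda$. Since $\sum_tw(t)\le1/12$, the same inequalities give $0\le G\le\pi$.

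For convexity, write $G(x)=\Phi(e(x))$, where $e(x)=(e_t(x))_t$ and
$$\Phi(a)=\sum_tw(t)a_t+\alpha\sum_tw^\circ(t)\,\psi\Big(\sum_jh_ja_{t+j}\Big).$$
The function $\Phi$ is convex and continuously differentiable. We have $|\psi'|\le2M$, and $w^\circ(t)\le w(s)$ whenever $|s-t|\le k$. Thus
$$\partial_s\Phi\ge w(s)(1-2\alpha M\Lambda)\ge0.$$
It follows that $G$ is convex, and Assumption 3.1 holds.

A loss probe at $t$ returns $Z=e_t(X)-e_t(X')+r_t(X')$, whose second moment is at most $4v_t+2q_t+\mathrm{negl}$. A penalty probe has $Z^2\le r_t(X)^2$. By Lemma 4.1,
$$\mathbb EZ^2\le16\bar v+9\bar q+\mathrm{negl}.$$

It remains to bound $U(u)$. At almost every $x$, all the $e_t$ are differentiable. Their convexity and $\nabla\Phi\ge0$ give
$$\begin{aligned}
G(x)+\langle\nabla G(x),u-x\rangle&\le\Phi(e(x))+\langle\nabla\Phi(e(x)),e(u)-e(x)\rangle\\
&\le\sum_tw(t)f_t(u)+\alpha\sum_tw^\circ(t)\,\psi'(r_t(x))\,r_t(u),
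\end{aligned}$$
where the last step uses $\psi(r)-r\psi'(r)\le0$. Now $\psi'(r)^2=4\min\{r^2,M^2\}$. For $\|v\|_A\le120/L$, Lemma B.2 in the coordinates $\xi$ gives
$$\mathbb E|\psi'(r_t(X+v))|\le2\sqrt{2q_t+M^2e^{-L}}\le3\sqrt{q_t}+\mathrm{negl}.$$
Set $x=X+v$, take expectations, and apply the Cauchy–Schwarz inequality to the sum over $t$. ∎

**Proof of Lemma 4.3.** Condition on the stage boundaries and on the center, type and lag of the probe. In every round $t$ other than a replay round $t_2$, the queried point has law $p$, so its extended loss has mean $\mu_t$. In round $t_2$, the mean is
$$\mu_{t_2}+N\alpha\Lambda\operatorname{sign}(h_j)\,\mathbb E\big[\min\{e_{t_1}(X),L\}\,(e_{t_2}(X)-e_{t_2}(X'))\big].$$
By (B.1) and the independence of $X'$, the expectation equals $\operatorname{Cov}(e_{t_1}(X),e_{t_2}(X))+\mathrm{negl}$. Covariance is symmetric, so positive and negative lags contribute in the same way. Averaged over the lag, a replay probe centered at $t$ thus changes the expected extended loss, up to a negligible term, by
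$$N\alpha\sum_{j\ne0}h_j\operatorname{Cov}(e_t(X),e_{t+j}(X))=N\alpha\big[\operatorname{Cov}(e_t(X),r_t(X))-v_t\big]\le\frac{N\alpha}2(q_t-v_t)+\mathrm{negl}.$$

Now remove the conditioning. The boundaries are independent of the history of the copy, so round $t$ belongs to the stage with probability $\rho(t)$. The true loss is at most the extended loss. By Lemma 4.1,
$$\frac1N\mathbb E\sum_{t\in I}\big[f_t(a_t)-f_t(u)\big]\le\sum_tw(t)\big(\mu_t-f_t(u)\big)+\frac\alpha2(\bar q-\bar v)+\mathrm{negl}.$$
Since $\psi(r)\ge\min\{r^2,M^2\}$, we have $\sum_tw(t)\mu_t\le\mathbb EG(X)-\alpha\bar q$. Combining this with the bound on $U(u)$ from Lemma 4.2 proves the claim. ∎

### C.3 Proofs of the Regret Bounds

**Proof of Theorem 5.1.** Fix one copy, and let all sums over $n$ run over its complete stages. Let $R$ be its expected regret against $u$. Write $\sigma_{\rm in}=(6B/\bar\alpha)^2$ and $\sigma_{\rm out}=\sigma_{\rm in}+\sum_ns_n$. Lemma 4.3 and Theorem 3.2 give
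$$\frac RN\le B\,\mathbb E\sqrt{\textstyle\sum_nZ_n^2}-\frac12\mathbb E\sum_n\alpha_n(\bar v_n+\bar q_n)+3\,\mathbb E\sum_n\alpha_n\sqrt{\bar q_n\bar V_n(u)}+10d^2\Lambda L^8.\tag{C.6}$$

We first show that the second term absorbs the first. Let $\alpha_{\rm out}=6B/\sqrt{\sigma_{\rm out}}$, which is at most every $\alpha_n$. On every sample path,
$$B\sqrt{\textstyle\sum_nZ_n^2}\le\frac{\alpha_{\rm out}}{64}\sum_nZ_n^2+\frac{16B^2}{\alpha_{\rm out}}\le\frac1{64}\sum_n\alpha_nZ_n^2+3B\sqrt{\sigma_{\rm out}}.$$
Concavity of the square root also gives
$$\sum_n\alpha_ns_n\ge12B\big(\sqrt{\sigma_{\rm out}}-\sqrt{\sigma_{\rm in}}\big).$$
The coefficient $\alpha_n$ is predictable, $\mathbb E_ns_n=\bar q_n$, and $\mathbb E_nZ_n^2\le16(\bar v_n+\bar q_n)+\mathrm{negl}$. Up to a negligible term, the first two terms of (C.6) therefore sum to at most
$$\mathbb E\Big[3B\sqrt{\sigma_{\rm out}}-\frac14\sum_n\alpha_ns_n\Big]\le3B\sqrt{\sigma_{\rm in}}=\frac{18B^2}{\bar\alpha}.$$

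For the third term, note that $s_n\le M^2\le\sigma_{\rm in}$. Since $a\le2\log(1+a)$ on $[0,1]$,
$$\sum_n\alpha_n^2s_n=36B^2\sum_n\frac{s_n}{\sigma_n}\le72B^2\log\frac{\sigma_{\rm out}}{\sigma_{\rm in}}\le72B^2L.$$
Moreover, $w_n^\circ(t)\le\rho_n(t)/N$ and $\sum_n\rho_n(t)\le1$, so $\sum_n\bar V_n(u)\le V_h(u)/N$. By the Cauchy–Schwarz inequality, the third term is at most
$$3\sqrt{\mathbb E\textstyle\sum_n\alpha_n^2s_n}\,\sqrt{V_h(u)/N}\le26B\sqrt{LV_h(u)/N}.$$

Incomplete stages contain at most $12kL$ rounds of $[1,T]$, each with regret at most one. Adding the two copies gives
$$\mathrm{Reg}(u)\le52B\sqrt{NLV_h(u)}+\frac{36NB^2}{\bar\alpha}+22Nd^2\Lambda L^8+12kL.$$
Substituting $B=16d^{3/2}L^6$, $N=72kL$ and $1/\bar\alpha=2N\Lambda^2L$ completes the proof. ∎

**Proof of Corollary 5.2.** Here $k=1$, $\Lambda=2$ and $V_h(u)\le P_2(u)$. For linear losses, apply the result to $f_t(x)=(1+\langle x,\ell_t\rangle)/2$, which satisfies Assumption 2.1. ∎

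**Proof of Corollary 5.3.** All coefficients satisfy $|h_j|\le1$, so $\Lambda=4^k/\binom{2k}k\le2k+1$. By the binomial formula,
$$\sqrt{V_h(u)}=\Lambda\,4^{-k}\|\Delta^{2k}f(u)\|.$$
The operator $\Delta$ has norm at most $2$, which gives
$$4^{-k}\|\Delta^{2k}(f(u)-b)\|\le2^{-m}\|\Delta^m(f(u)-b)\|.$$
On a sinusoid of frequency $\nu$, it multiplies the amplitude by $2|\sin(\nu/2)|$. This factor is at most $\sqrt2$ for each component of a slow sequence. Hence $4^{-k}\|\Delta^{2k}b\|\le2^{-k}T^{3/2}\le1$, and
$$\sqrt{V_h(u)}\le(2k+1)\big(2^{-m}\|\Delta^m(f(u)-b)\|+1\big).$$
The claim follows from Theorem 5.1, since $k=O(\log T)$. ∎
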